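# Circulant Matrices Preserve Differential Privacy up to the Sharp Sampling Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Upadhyay (2014) stated that a Johnson-Lindenstrauss transform built from $r$ rows of a Gaussian circulant matrix is differentially private on all $n\times d$ matrices whose singular values exceed about $\sqrt n$. We show that this statement is false as written. We repair the transform, and prove privacy under a singular value requirement that is independent of $n$.

The repaired transform uses $N$ Gaussian samples and a public seed of polylogarithmic length. It is applied to a vector in time $O(n\log n+N\log N)$, and no noise is added to its output. Fix $\gamma>0$, and let $N\ge rd/(1-\gamma)$ exceed $r+d$ by a polylogarithmic factor. For every choice of the $r$ rows, singular values $w=O\big((\sqrt{r\log(1/\delta)}+\log(1/\delta))/\varepsilon\big)$ then suffice for $(\varepsilon,\delta)$-differential privacy. Asymptotically, the mean privacy loss is at most
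$$(1+o(1))\,\frac{r}{2w^2}\Big(1+\frac1{1-rd/N}\Big).$$

We prove two matching lower bounds for all non-degenerate sketches that are linear in their Gaussian samples. Fewer than $rd$ samples give no privacy, even with a secret seed. With a public seed and $d=o(n)$, the displayed loss is optimal, including its constant.

**Keywords.** Circulant matrices, differential privacy, sampling complexity, smallest singular value.

## 1 Introduction

Blocki *et al.* [4] showed that multiplying a private $n\times d$ matrix by a secret $r\times n$ Gaussian matrix preserves differential privacy, provided the private matrix has large singular values. They asked whether faster or more randomness-efficient transforms share this property.

Upadhyay [16, Theorem 8] proposed an answer using circulant matrices. It claims privacy from $n$ Gaussian samples, in time $O(nd\log n)$, whenever the singular values are at least $16\ln(1/\delta)\sqrt{n/\varepsilon}$. The same paper poses lower bounds on the sampling complexity as an open problem.

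That theorem fails for two reasons. Its matrix leaks information as soon as two rows are published (Proposition 5). Moreover, no transform of its kind can be private when $rd>n$ (Theorem 10). A correct theorem must therefore change the matrix and restrict the parameters.

We show that a small change to the matrix suffices, and that the restriction is then essentially the only one. Our main result, Theorem 6, improves on the statement in [16] in three ways.

1. The singular value requirement scales with $\sqrt r$ in place of $\sqrt n$.
2. The number of Gaussian samples drops from $n$ to $rd/(1-\gamma)+\tilde O(r+d)$, for any fixed $\gamma>0$. The leading term cannot go below $rd$.
3. The remaining randomness is a polylogarithmic seed, which may be published.

The transform also has the asymptotically smallest mean privacy loss possible for its number of samples (Corollary 12).

**OVERVIEW OF THE CONSTRUCTION.** The transform in [16] is $PWD$, where $P$ is a partial circulant matrix, $W$ is the Walsh-Hadamard matrix, and $D$ is a diagonal sign matrix. Its weakness is that some columns of $W$ are invariant under cyclic shifts. We use $PD'RWD$. The second sign matrix $D'$ destroys this invariance. The sampling matrix $R$ lets us choose the order $N$ of the circulant separately from $n$.

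**TECHNIQUES USED FOR THE UTILITY PROOF.** Given the seed, the image of a fixed vector is Gaussian. We control the trace and norm of its covariance, and apply a chi-square tail bound.

**TECHNIQUES USED FOR THE PRIVACY PROOF.** As observed in [16], the published rows are correlated and must be treated as one Gaussian vector. This vector is $M^{\mathsf T}\alpha$, where $\alpha$ holds the Gaussian samples and $M$ is an $N\times rd$ matrix of shifted data columns. We show that passing to a neighbouring input has exactly the effect of a small linear map of rank at most $r$ perturbing $\alpha$. The size of this map is governed by one $r\times r$ block of $(M^{\mathsf T}M)^{-1}$.

The main difficulty is to bound that block when $M$ is almost square, although only $N$ random signs drive its entries. The usual matrix concentration bounds lose a logarithm, which is too much here. We split multiplication by a sign into two operators, one raising and one lowering polynomial degree. The raising part of $M$ is almost an isometry, while the lowering part has norm about $\sqrt{rd/N}$.

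| Method | Gaussian samples | Singular value requirement |
|---|---|---|
| Dense Gaussian [4] | $rn$ | $\tilde O(\sqrt r/\varepsilon)$ |
| Circulant, as claimed in [16] | $n$ | $\tilde O(\sqrt{n/\varepsilon})$ (incorrect) |
| Fast mixing [10] | order $rd\log^4 n$ or more | data dependent, for a different neighbour relation |
| This paper | $rd/(1-\gamma)+\tilde O(r+d)$ | $O\big((\sqrt{r\log(1/\delta)}+\log(1/\delta))/\varepsilon\big)$ |
| Lower bound, this paper | $rd$ | any |

*Table 1: Private sketches with $r$ rows. The parameter $\gamma$ is fixed.*

**RELATED WORK.** Sheffet [13] and Lev *et al.* [11] refined the analysis of the dense Gaussian sketch. The closest fast mechanism is that of Lev *et al.* [10]. It applies a public subsampled Hadamard transform, then a dense Gaussian matrix, and adds calibrated noise. We share its use of a public first stage. A first stage of optimal dimension would already bring such a scheme to $O(rd)$ samples for large $d$. What is new here is privacy for circulant matrices, the exact threshold and constant, and the lower bounds.

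The works [10, 11, 13] assume rows of bounded norm, which permits smaller singular values. Like [4, 16], we bound only the difference between neighbours. A later version [17] of [16] uses a block diagonal matrix with $n$ samples. With Gaussian entries, Theorem 10 rules it out when $rd>n$. Mechanisms that are not linear sketches can use much less randomness [5, 6], and our lower bounds do not concern them.

Circulant Johnson-Lindenstrauss transforms are due to Hinrichs and Vybíral [8, 18]. The preconditioner $RWD$ comes from [1, 15]. Loubaton [12] located the extreme singular values of block Hankel matrices built from independent Gaussian sequences. In our matrix, all blocks share one sign sequence.

Bounding random matrices through raising and lowering operators on low-degree subspaces is an existing method. It is used by Heidary [7] for sparse embeddings, and by Bandeira *et al.* [3] to sharpen the inequalities of [2]. Lemmas 14 and 15 are simple instances of it. Our contribution to this step is the estimates for shifted matrices and the bound on a block of the inverse. Theorem 11 iterates the argument behind Welch's bound [19].

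## 2 Preliminaries, Notations, and Basic Definitions

**NOTATIONS.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The vector $\mathrm{vec}(X)$ lists the entries of $X$ row by row. The matrix $V_T$ consists of the rows of $V$ indexed by $T$. The letter $C$ and the $O(\cdot)$ terms in proofs denote absolute constants. In the construction, $n$ is a power of two, which can be arranged by appending zero rows. The matrix $W$ is the orthogonal $n\times n$ Walsh-Hadamard matrix.

**PRIVACY MODEL.** Two $n\times d$ matrices are *neighbours* if their difference has rank at most one and norm at most one. This covers changing one row by a vector of length at most one, the case treated in [4] and in the proof in [16].

**Definition 1.** Distributions $\mu,\mu'$ are *$(\varepsilon,\delta)$-close* if $\mu(Z)\le e^\varepsilon\mu'(Z)+\delta$ and $\mu'(Z)\le e^\varepsilon\mu(Z)+\delta$ for every event $Z$. A mechanism is *$(\varepsilon,\delta)$-differentially private above $w$* if its output distributions are $(\varepsilon,\delta)$-close for all neighbours whose $d$ singular values are at least $w$.

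The mean privacy loss is the Kullback-Leibler divergence, denoted KL. Applying the same map to two distributions preserves closeness and does not increase KL.

**PROBABILITY THEORY.** We use three standard facts.

**Lemma 2.** (Laurent-Massart [9, Lemma 1]) Let $g_j$ be independent standard Gaussians and let $\lambda$ be a real vector. For every $\ell>0$,
$$\Pr\Big[\sum_j\lambda_j(g_j^2-1)>2\|\lambda\|\sqrt\ell+2\|\lambda\|_\infty\ell\Big]\le e^{-\ell}.$$

The statement in [9] has non-negative weights. Its proof uses only $\ln\mathbb E e^{u(g^2-1)}\le u^2/(1-2|u|)$, which holds for all $|u|<1/2$.

**Lemma 3.** Let $H$ be symmetric, with $h=\|H\|\le1/4$ and $\|H\|_F^2\le4(1-3h)\rho$. Then $\mathcal N(0,I)$ and $\mathcal N(0,I+H)$ have KL at most $\rho$ in either order. For every $\ell>0$ they are $\big(\rho+2\sqrt{\rho\ell}+h\ell/(1-h),\,e^{-\ell}\big)$-close.

**Lemma 4.** Let $p\ge\ln(2m)$ be even. Let $X_i$ be $p$-wise independent, centred, symmetric $m\times m$ matrices with $\|X_i\|\le B$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then $\|\sum_iX_i\|\le C(\sqrt{vp}+Bp)$ with probability at least $1-e^{-p}$.

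Lemmas 3 and 4 are proved in Appendix A.1.

## 3 Circulant Matrices and Differential Privacy

**DESCRIPTION OF THE PROJECTION MATRICES.** Let $\alpha\sim\mathcal N(0,I_N)$ be indexed by $\mathbb Z_N$, and let $S\subseteq\mathbb Z_N$ be any set of size $r$. The partial circulant matrix $P$ has entries $P_{s,i}=\alpha_{s+i}$ for $s\in S$ and $i\in\mathbb Z_N$. We first show why the transform of [16] has to be changed.

**Proposition 5.** Let $N=n\ge d$ and $r\ge2$. The mechanism $A\mapsto PWDA$ is not $(\varepsilon,\delta)$-differentially private above $w$ for any $w$, any $\varepsilon$, and any $\delta<1$.

*Proof.* Let $A=(w+1)[e_1,\dots,e_d]$ and $A'=A+e_{n/2+1}e_1^{\mathsf T}$. These are neighbours with singular values at least $w$.

The vector $We_1$ is constant, so the first column of $PWDA$ is always constant. The vector $We_{n/2+1}=n^{-1/2}(1,\dots,1,-1,\dots,-1)^{\mathsf T}$ has $n$ distinct cyclic shifts. Hence $PWe_{n/2+1}$ is almost surely non-constant, and so is the first column of $PWDA'$. ∎

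Fix $\gamma,\beta\in(0,1)$, and let $p$ be the least even integer with $p\ge\ln(40nN/\beta)$. For a sufficiently large absolute constant $C_0$, we assume
$$rd\le(1-\gamma)N\qquad\text{and}\qquad N\ge C_0\gamma^{-12}p^5(r+d).\tag{1}$$
We have not optimized the exponents. Put
$$\theta=\frac{rd}N,\qquad K=1+\frac1{1-\theta},\qquad\tau=C_0^{-1/4}\gamma^3,$$
and let $q$ be the least even integer with $q\ge10p/\tau$. The second condition in (1) reads $N\ge\tau^{-4}p^5(r+d)$. The constants in the estimates below do not depend on $C_0$, which is chosen last.

> **Construction of $\Phi$.** Draw the following four objects independently.
>
> 1. An $n\times n$ diagonal matrix $D$ of uniform signs.
> 2. An $N\times n$ matrix $R$ with rows $\sqrt{n/N}\,e_{\pi(i)}^{\mathsf T}$, where each $\pi(i)$ is uniform in $\{1,\dots,n\}$.
> 3. An $N\times N$ diagonal matrix $D'$ of uniform signs $\xi_i$.
> 4. The partial circulant matrix $P$.
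>
> Within each of items 1–3, the variables need only be $\max(2q,p^2)$-wise independent. Set $E=RWD$ and $\Phi=PD'E$.

*Figure 1: The family of projection matrices.*

We call $(D,R,D')$ the *seed*. Evaluating random polynomials over a binary field generates it from $O(\gamma^{-3}p^3)$ bits.

**Theorem 6.** *Privacy Guarantee.* Assume (1), let $w\ge200\gamma^{-3/2}$ and $\delta\in(0,1)$, and put
$$\rho=(1+\gamma)\frac{Kr}{2w^2},\qquad\varepsilon=\rho+2\sqrt{\rho\ln(1/\delta)}+\frac{3\sqrt K\ln(1/\delta)}w.$$
Let $A,A'$ be neighbours with $\sigma_{\min}(A)\ge w$. With probability at least $1-\beta$ over the seed, the conditional distributions of $\Phi A$ and $\Phi A'$ are $(\varepsilon,\delta)$-close and have KL at most $\rho$ in either order.

Consequently, publishing $\Phi A$ together with the seed is $(\varepsilon,\delta+\beta)$-differentially private above $w$. Given the factors of $\Phi$, computing $\Phi A$ takes $O(d(n\log n+N\log N))$ operations.

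In particular, fix $\gamma$ and a target $(\varepsilon,\delta)$ with $\varepsilon\le1$. Taking both failure probabilities to be $\delta/2$ gives $(\varepsilon,\delta)$-differential privacy above
$$w=O\left(\frac{\sqrt{r\ln(2/\delta)}+\ln(2/\delta)}{\varepsilon}\right).\tag{2}$$
The choice $N=n$ has the Gaussian sample count and running time claimed in [16]. The requirement stated there exceeds (2) by a factor $\Omega(\sqrt{\varepsilon n/r})$. A random row set $S$ is covered by conditioning on it.

*Proof.* For an $N\times k$ matrix $V$ with rows $v_i^{\mathsf T}$, define the $N\times rk$ matrices
$$B_i=\sum_{s\in S}e_{i+s}(e_s\otimes v_i)^{\mathsf T},\qquad M(V)=\sum_{i\in\mathbb Z_N}\xi_iB_i.\tag{3}$$
Here $e_{i+s}\in\mathbb R^N$ and $e_s\in\mathbb R^S$. The columns of $M(V)$ are cyclic shifts of the columns of $D'V$. The map $M$ is linear, and for all matrices $X,T$ of suitable sizes,
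$$\mathrm{vec}(\Phi X)=M(EX)^{\mathsf T}\alpha,\qquad M(VT)=M(V)(I_r\otimes T).\tag{4}$$

The following estimate is proved in Appendix A.3.

**Proposition 7.** Assume (1). Let $U$ be a fixed $n\times k$ matrix with orthonormal columns, where $k\le d+1$. Put $\vartheta=rk/N$, $G=M(EU)^{\mathsf T}M(EU)$, and $J=I_r\otimes e_1\in\mathbb R^{rk\times r}$. With probability at least $1-\beta/2$,
$$\big((1-\sqrt\vartheta)^2-C\tau\big)I\preceq G\preceq\big((1+\sqrt\vartheta)^2+C\tau\big)I,\tag{5}$$
$$G\succeq(1-\vartheta)JJ^{\mathsf T}-C\tau I.\tag{6}$$

*Step 1: choice of basis.* We may assume $A'\ne A$. Write $A'=A+zu^{\mathsf T}$ with $\|z\|=1$ and $\|u\|\le1$. Let $y=A(A^{\mathsf T}A)^{-1}u$ and $t=\|y\|$. Then $y^{\mathsf T}A=u^{\mathsf T}$ and $0<t\le1/w$.

Let $U$ be an orthonormal basis for the span of $z$ and the columns of $A$, with first column $y/t$. Apply Proposition 7 to $U$ and to the single column $z$. Both conclusions hold with probability at least $1-\beta$. Fix such a seed.

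*Step 2: a dual matrix.* Since $r/N\le\tau\le\gamma/2$, the value $\vartheta$ for $U$ satisfies
$$\vartheta\le1-\gamma/2,\qquad 1-\vartheta\ge(1-\theta)(1-\tau/\gamma).$$
By (5), $G\succeq(\gamma^2/32)I$. Substituting this into (6) gives $(1-\vartheta)JJ^{\mathsf T}\preceq(1+O(\tau/\gamma^2))G$. Therefore $Y=M(EU)G^{-1}J$ satisfies
$$Y^{\mathsf T}M(EU)=J^{\mathsf T},\qquad\|Y\|^2=\|J^{\mathsf T}G^{-1}J\|\le\frac{1+O(\tau/\gamma^2)}{1-\theta}.$$
By (4), every $X$ whose columns lie in the range of $U$ obeys
$$t\,Y^{\mathsf T}M(EX)=I_r\otimes(y^{\mathsf T}X).\tag{7}$$

*Step 3: moving the change into $\alpha$.* Let $F=t\,M(Ez)Y^{\mathsf T}$. This is an $N\times N$ matrix of rank at most $r$. By (4) and (7),
$$M(EA')=M(EA)+M(Ez)(I_r\otimes u^{\mathsf T})=(I+F)M(EA).$$
Thus $\Phi A$ and $\Phi A'$ are the images of $\alpha$ and $(I+F)^{\mathsf T}\alpha$ under the same linear map. It suffices to compare $\mathcal N(0,I)$ with $\mathcal N(0,I+H)$, where $H=F+F^{\mathsf T}+F^{\mathsf T}F$.

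*Step 4: the size of $H$.* Inequality (5) for $z$ gives $\|M(Ez)\|^2\le1+O(\tau)$. Since $\tau/\gamma^2=C_0^{-1/4}\gamma$, a large $C_0$ ensures
$$\|F\|\le\phi:=\frac1w\sqrt{\frac{1+\gamma/4}{1-\theta}}\le\frac\gamma{100}.$$
Equation (7) with $X=z$ gives $\mathrm{Tr}(F^2)=r(y^{\mathsf T}z)^2\le r/w^2$. Hence
$$\|F+F^{\mathsf T}\|_F^2=2\|F\|_F^2+2\,\mathrm{Tr}(F^2)\le2r(\phi^2+w^{-2}).$$
Also $\|F^{\mathsf T}F\|_F\le\sqrt r\phi^2$. It follows that $h=\|H\|\le2.01\phi\le\gamma/40$, and
$$\|H\|_F^2\le(1+\phi)^2(1+\gamma/4)\frac{2Kr}{w^2}\le4(1-3h)\rho.$$
As $h/(1-h)\le3\sqrt K/w$, Lemma 3 proves the conditional statement. Averaging over the seed adds at most $\beta$ to $\delta$.

For the running time, apply $W$ by the fast Walsh-Hadamard transform and $P$ by the fast Fourier transform. ∎

The utility proof uses the following properties of the preconditioner, proved in Appendix A.2. A *window* is a set of the form $x+S$ or $x-S$, with $x\in\mathbb Z_N$.

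**Lemma 8.** Let $U$ be a fixed $n\times k$ matrix with orthonormal columns, where $k\le N$, and let $V=EU$. Let $p'\in[p,p^2]$ be even, and put $\zeta=p'\sqrt{k/N}$. With probability at least $1-6nNe^{-p'}$,
$$\max_i\|v_i\|^2\le e^2p'k/N,\qquad\|V^{\mathsf T}V-I\|\le C(\zeta+\zeta^2),$$
and every window $T$ satisfies
$$\|V_T\|\le\sqrt{r/N}+C\zeta,\qquad\|V_T\|_F\le\sqrt{rk/N}+C\zeta.$$

**Theorem 9.** *Utility Guarantee.* Assume (1), and let $\eta,\nu\in(0,1)$. Fix $m$ vectors in a $d$-dimensional subspace of $\mathbb R^n$, and let $r\ge C\eta^{-2}\ln(2m/\nu)$. With probability at least $1-\beta-\nu$, each of these vectors satisfies
$$(1-\eta)\|x\|^2\le\tfrac1r\|\Phi x\|^2\le(1+\eta)\|x\|^2.$$

*Proof.* Normalize the vectors, let $U$ be an orthonormal basis of the subspace, and put $\ell=\ln(2m/\nu)$. We claim that, except with probability $\beta/2$, they all satisfy $|\|Ex\|^2-1|=O(\sqrt{\ell/r})$.

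- If $\ln m\le p^2/2$, apply Lemma 8 to each vector with $p'=p^2$. The error is $O(p^2/\sqrt N)=O(r^{-1/2})$. The total failure probability is at most $6nNe^{-p^2/2}\le\beta/2$.
- If $\ln m>p^2/2$, apply it to $U$ with $p'=p$. The error is $O(p\sqrt{d/N})=O(p/\sqrt r)=O(\sqrt{\ell/r})$.

Except with a further probability $\beta/2$, inequality (5) gives $\|G\|\le5$. Given such a seed, $\Phi x$ is a centred Gaussian vector in $\mathbb R^r$. Its covariance has trace $r\|Ex\|^2$ and, by (4), norm at most $5$. Apply Lemma 2 to both tails and all $m$ vectors. Except with probability $\nu$,
$$\big|\|\Phi x\|^2-r\|Ex\|^2\big|\le10\sqrt{r\ell}+10\ell.$$
Dividing by $r$ completes the proof. ∎

Queries about $A$ concern vectors in its column space, so this is the form needed in applications. For $m$ arbitrary vectors, apply the theorem to each one with $\nu/m$. The failure probability is then $m\beta+\nu$.

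## 4 Lower Bounds on the Sampling Complexity

A *Gaussian sketch with $N$ samples* is a random $r\times n$ matrix
$$\Phi=\sum_{j=1}^N\alpha_j\Phi_j^\sigma.$$
Here $\alpha$ is standard Gaussian and $\sigma$ is an independent seed with countably many values. The matrices $\Phi_j^\sigma$ are arbitrary, but do not depend on the data.

The sketch is *$\beta$-non-degenerate* if, for each $i$, the conditional covariance of $\Phi e_i$ is invertible with probability at least $1-\beta$ over the seed. Some such condition is needed, since one could otherwise inflate $r$ by repeating rows. Dense Gaussian matrices satisfy it. So does Figure 1, by (5) with $k=1$.

**Theorem 10.** Let $\Phi$ be a $\beta$-non-degenerate Gaussian sketch with $N<rd$ samples, where $d\le n$. Even if the seed is secret, $A\mapsto\Phi A$ is not $(\varepsilon,\delta)$-differentially private above $w$ for any $w$, any $\varepsilon$, and any $\delta<1-\beta$.

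*Proof.* Let $A=(w+1)[e_1,\dots,e_d]$. Given $\sigma$, the matrix $\Phi A$ is Gaussian, and its support is a subspace $\mathcal L_\sigma\subseteq\mathbb R^{r\times d}$ of dimension at most $N$. Call $\sigma$ good if $\mathcal L_\sigma e_1=\mathbb R^r$. This has probability at least $1-\beta$.

For good $\sigma$, the vectors $u$ with $\mathcal L_\sigma e_1u^{\mathsf T}\subseteq\mathcal L_\sigma$ form a proper subspace of $\mathbb R^d$. Otherwise $\mathcal L_\sigma$ would contain every rank-one matrix, contradicting $N<rd$. Choose a unit vector $u$ outside these countably many subspaces, and let $B=e_1u^{\mathsf T}$.

For good $\sigma$, the subspaces $\mathcal L_\sigma(I+tB)$ are distinct for distinct $t$. Indeed, suppose two of them equal $\mathcal L'$. Taking linear combinations shows that $\mathcal L'$ contains both $\mathcal L_\sigma$ and $\mathcal L_\sigma B$. Comparing dimensions gives $\mathcal L'=\mathcal L_\sigma$, contrary to the choice of $u$.

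We can therefore choose $0<t<1/(w+1)$ such that $\mathcal L_\sigma(I+tB)\ne\mathcal L_{\sigma'}$ for all good $\sigma$ and all $\sigma'$. The matrix $A'=A(I+tB)$ is a neighbour of $A$ that differs in one row, and its singular values are at least $w$.

Centred Gaussians with different supports are mutually singular. By countability, some set has probability zero under $\Phi A$, and probability one under $\Phi A'$ given any good seed. ∎

Above the threshold, the factor $K$ in Theorem 6 is unavoidable.

**Theorem 11.** Let $\Phi$ be a $\beta$-non-degenerate Gaussian sketch with $N\ge rd$ samples, where $d<n$ and $2d\beta<1$. Suppose that for all neighbours with singular values at least $w$, the conditional divergence $\mathrm{KL}(\Phi A'\,\|\,\Phi A)$ is at most $\rho$ with probability at least $1-\beta$ over the seed. Then, with $\theta=rd/N$,
$$\rho\ge\frac r{2w^2}\left(1-\frac1w+\frac{\exp\big(-2d^2\beta-d/(n-d)\big)}{1-\theta+2r/N}\right).$$

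*Proof.* Given the seed, write $\Phi e_i=M_i^{\mathsf T}\alpha$, and let $\mathcal E_i\subseteq\mathbb R^N$ be the range of $M_i$. Choose distinct indices $i_0,\dots,i_{d-1}$ uniformly at random. Put $A=w[e_{i_0},\dots,e_{i_{d-1}}]$ and $t=1/w$. Multiplying any one column of $A$ by $1+t$ gives a neighbour.

Let $\Omega$ be the event that all $d$ chosen spaces have dimension $r$, and all $d$ of these neighbours have divergence at most $\rho$. Then $\Pr[\Omega]\ge1-2d\beta>0$.

On $\Omega$, finiteness of the divergences makes the support of $\Phi A$ invariant under scaling each column by $1+t$. It is therefore invariant under projection onto each column, and so equals $\mathbb R^{r\times d}$. Hence the chosen spaces are linearly independent on $\Omega$.

*Step 1: divergence and angles.* Let $\mathcal F_k=\mathcal E_{i_1}+\dots+\mathcal E_{i_k}$, with $\mathcal F_0=\{0\}$. Let $Q_k$ be the orthogonal projection onto $\mathcal F_k^\perp$. On $\Omega$, take an orthonormal basis $O$ of $\mathcal E_{i_0}$ and put $Z_k=\det(O^{\mathsf T}Q_kO)^{1/r}$.

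Let $G$ be the covariance of $\mathrm{vec}(\Phi A)$, and let $J=I_r\otimes e_1$. Scaling the first column replaces $G$ by $(I+tJJ^{\mathsf T})G(I+tJJ^{\mathsf T})$. The formula for the divergence of two Gaussians gives
$$\rho\ge r\big(t-\ln(1+t)\big)+\frac{t^2}2\mathrm{Tr}\big((J^{\mathsf T}G^{-1}J)(J^{\mathsf T}GJ)\big).$$
By the Schur complement formula, the trace equals $\mathrm{Tr}\big((O^{\mathsf T}Q_{d-1}O)^{-1}\big)$. The arithmetic-geometric mean inequality now yields, on $\Omega$,
$$\rho\ge\frac{rt^2}2\Big(1-t+\frac1{Z_{d-1}}\Big).\tag{8}$$

*Step 2: the average overlap.* Fix $0\le k\le d-2$, and condition on the seed and $i_1,\dots,i_k$. Suppose $\dim\mathcal F_k=kr$. For each of the $n'=n-k$ remaining indices $i$, choose an $r$-dimensional subspace of $\mathcal F_k^\perp$ containing $Q_k\mathcal E_i$. Let $\Pi_i$ be its orthogonal projection, and put
$$c_k=\mathrm{Tr}(\Pi_{i_0}\Pi_{i_{k+1}})/r\in[0,1].$$
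If $\dim\mathcal F_k<kr$, put $c_k=1$.

In the first case, Cauchy-Schwarz gives $\|\sum_i\Pi_i\|_F^2\ge(n'r)^2/(N-kr)$. Remove the diagonal terms and average over ordered pairs of distinct indices. In either case,
$$\mathbb Ec_k\ge\frac r{N-kr}-\frac1{n-k-1}.$$
Summing over $k$ and comparing with an integral,
$$\mathbb E\sum_kc_k\ge\ln\frac{N+r}{N-(d-2)r}-\frac d{n-d}.$$
The complement of $\Omega$ contributes at most $2d^2\beta$ to this expectation. So some outcome in $\Omega$ has
$$\sum_kc_k\ge\ln\frac1{1-\theta+2r/N}-\frac d{n-d}-2d^2\beta.\tag{9}$$

*Step 3: telescoping.* On $\Omega$, we have $Q_{k+1}=Q_k-\Pi_{i_{k+1}}$. Let $O_k$ be an orthonormal basis of $Q_k\mathcal E_{i_0}$. Then
$$Z_{k+1}/Z_k=\det\big(I-O_k^{\mathsf T}\Pi_{i_{k+1}}O_k\big)^{1/r}\le1-c_k\le e^{-c_k}.$$
Since $Z_0=1$, we get $1/Z_{d-1}\ge\exp(\sum_kc_k)$. Combining this with (8) and (9) proves the theorem. ∎

**Corollary 12.** Consider a sequence of parameters with $\theta\le 1-\Omega(1)$, $w\to\infty$, $d=o(n)$, $\beta=o(d^{-2})$ and $p^5(r+d)=o(N)$. The least $\rho$ attainable by any sketch as in Theorem 11 is
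$$(1+o(1))\frac r{2w^2}\Big(1+\frac1{1-\theta}\Big),$$
and Figure 1 attains it for every row set $S$.

*Proof.* Combine Theorem 11 with Theorem 6, letting $\gamma\to0$ sufficiently slowly. ∎

A dense Gaussian matrix is the case $N=rn$ of Theorem 11. So, in this regime, the circulant sketch matches its mean privacy loss up to a factor $1+o(1)$ as soon as $N/(rd)\to\infty$.

## 5 Implications of Our Projection Matrices

We use the sketch in the two applications of [4]. The gain is in the resources needed by an oblivious sketch. We do not claim new error bounds for these problems.

**Directional Covariance Queries on a Matrix.**

**Theorem 13.** Let $\varepsilon,\delta,\eta,\nu\in(0,1)$, let $r=\lceil C\eta^{-2}\ln(2m/\nu)\rceil$, and let $w$ be as in (2). There is an $(\varepsilon,\delta)$-differentially private sketch of arbitrary $n\times d$ matrices that uses $2rd+\tilde O(r+d)$ Gaussian samples and $\tilde O(nd+rd^2)$ operations. For any $m$ fixed vectors $x$, with probability at least $1-\nu-\delta$, it estimates every $\|Ax\|^2$ within $\eta\|Ax\|^2+\eta w^2\|x\|^2$.

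*Proof.* Append the rows of $wI_d$ to $A$, and call the result $\hat A$. This preserves the neighbour relation and ensures $\sigma_{\min}(\hat A)\ge w$. Publish $\Phi\hat A$, with $\gamma=1/2$ and $\beta=\delta/2$. Answer a query by $\frac1r\|\Phi\hat Ax\|^2-w^2\|x\|^2$. Theorems 6 and 9 give the claims. ∎

**Cut Queries on a Graph.** For a graph on $d$ vertices with weights $\omega_{ab}\ge0$, let $A$ have a row $\sqrt{\omega_{ab}/2}\,(e_a-e_b)^{\mathsf T}$ for each pair of vertices. Changing one weight by at most one gives a neighbour. The cut of a vertex set $T$ is $2\|A\mathbf 1_T\|^2$.

Theorem 13 therefore answers $m$ fixed cut queries within $\eta\,\mathrm{cut}(T)+2\eta w^2|T|$. It uses $2rd+\tilde O(r+d)$ Gaussian samples, whereas a dense projection of $A$ uses $r\binom d2$.

## 6 Conclusion and Future Works

After suitable preconditioning, a circulant matrix is private essentially whenever it contains more Gaussian samples than the sketch has entries. Among Gaussian sketches with a public seed, it also uses those samples optimally.

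Three questions remain. Our optimal constant concerns the mean privacy loss with a public seed, and a secret seed might lower it. We do not determine what happens for circulant matrices when $N-rd$ is very small, for instance when $N=rd$. Finally, the corresponding trade-off for rows of bounded norm, the model of [10, 11, 13], is not addressed here.

## A Deferred Proofs

### A.1 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Take the two distributions in either order. Under the first, their log-likelihood ratio is distributed as
$$\tfrac12\sum_j\big(\lambda_jg_j^2-\ln(1+\lambda_j)\big),$$
where the $\lambda_j$ are the eigenvalues of $H$ or of $(I+H)^{-1}-I$. In both cases $\|\lambda\|_\infty\le h/(1-h)$ and $\|\lambda\|^2\le\|H\|_F^2/(1-h)^2\le4\rho$.

Since $x-\ln(1+x)\le x^2/(2(1-|x|))$ for $|x|<1$, the mean is at most $\|H\|_F^2/(4(1-h)(1-2h))\le\rho$. By Lemma 2, the log-likelihood ratio exceeds $\rho+2\sqrt{\rho\ell}+h\ell/(1-h)$ with probability at most $e^{-\ell}$. This implies closeness. ∎

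*Proof of Lemma 4.* Let $X=\sum_iX_i$. Under full independence, the matrix Bernstein inequality [14, Theorem 1.4] gives
$$\Pr[\|X\|\ge t]\le2m\exp\big(-t^2/(2v+2Bt/3)\big).$$
Integrating gives $\mathbb E\,\mathrm{Tr}X^p\le2m^2\big(C(\sqrt{vp}+Bp)\big)^p$. The left side is unchanged under $p$-wise independence. Now use $2m^2\le e^{2p}$ and Markov's inequality, enlarging $C$. ∎

### A.2 Proof of Lemma 8

Each entry of $WDU$ is a signed sum whose coefficient vector has norm $n^{-1/2}$. By Khintchine's inequality, its $p'$-th moment is at most $(p'/n)^{p'/2}$. Except with probability $nke^{-p'}$, all entries are therefore at most $e\sqrt{p'/n}$ in absolute value. Fix such a $D$.

The rows $v_i$ are now $p'$-wise independent, with $\mathbb Ev_iv_i^{\mathsf T}=I/N$ and $\|v_i\|^2\le\mu:=e^2p'k/N$. The matrices $X_i=v_iv_i^{\mathsf T}-I/N$ satisfy $\|X_i\|\le\mu$ and $\mathbb EX_i^2\preceq(\mu/N)I$. Since $\mu p'=e^2\zeta^2$, Lemma 4 shows that a fixed set $T$ satisfies
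$$\big\|V_T^{\mathsf T}V_T-(|T|/N)I\big\|\le C\big(\zeta\sqrt{|T|/N}+\zeta^2\big)$$
except with probability $e^{-p'}$. Apply this to $\mathbb Z_N$ and to the at most $2N$ windows.

The scalars $\|v_i\|^2-k/N$ are bounded by $\mu$ and have variance at most $\mu k/N$. So Lemma 4 also gives
$$\|V_T\|_F^2\le rk/N+C\big(\zeta\sqrt{rk/N}+\zeta^2\big)$$
for each window, except with probability $e^{-p'}$.

Taking square roots gives the stated window bounds. The total failure probability is at most $(nk+4N+1)e^{-p'}\le6nNe^{-p'}$. ∎

### A.3 Proof of Proposition 7

Consider vector-valued functions on $\{\pm1\}^N$, with inner product $\langle f,g\rangle=\mathbb E\langle f(\xi),g(\xi)\rangle$ under the uniform distribution. The monomials $\chi_I=\prod_{i\in I}\xi_i$ are orthonormal.

Define $a_i\chi_I=\chi_{I\setminus\{i\}}$ if $i\in I$, and $a_i\chi_I=0$ otherwise. Multiplication by $\xi_i$ equals $a_i+a_i^*$. Checking on monomials gives
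$$a_ia_j^*=a_j^*a_i+\mathbf 1_{i=j}(1-2a_i^*a_i),\qquad\sum_i\|a_if\|^2\le\deg(f)\,\|f\|^2.\tag{10}$$

**Lemma 14.** Let $B_i$ be matrices of a common size such that, for all vectors $x_i$,
$$\Big|\sum_{i,j}\langle B_ix_j,B_jx_i\rangle\Big|\le\kappa\sum_i\|x_i\|^2.\tag{11}$$
Then every $f$ of degree at most $q$ satisfies
$$\Big|\,\Big\|\sum_iB_ia_i^*f\Big\|^2-\Big\langle f,\sum_iB_i^{\mathsf T}B_if\Big\rangle\Big|\le3q\kappa\|f\|^2.$$

*Proof.* By (10), the difference inside the absolute value equals
$$\sum_{i,j}\langle B_ia_jf,B_ja_if\rangle-2\sum_i\|B_ia_if\|^2.$$
Apply (11) pointwise with $x_i=(a_if)(\xi)$. This bounds the first sum by $q\kappa\|f\|^2$ in absolute value. Taking a single non-zero $x_i$ in (11) shows $\|B_i\|^2\le\kappa$. So the second term is at most $2q\kappa\|f\|^2$ in absolute value. ∎

**Lemma 15.** Let $Z(\xi)$ be a symmetric $m\times m$ matrix whose entries have degree at most two. Suppose that $\langle f,Zf\rangle\in[\lambda_-,\lambda_+]$ for every unit $f$ of degree at most $q$, where $\lambda_+-\lambda_-\le10$. If the signs are $2q$-wise independent, then the spectrum of $Z(\xi)$ lies in $[\lambda_--\tau,\lambda_++\tau]$ except with probability $me^{-p}$.

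*Proof.* After subtracting a multiple of $I$, we may take the interval to be $[-\lambda,\lambda]$ with $\lambda\le5$. Multiplication by $Z$, compressed to the functions of degree at most $q$, is self-adjoint and has norm at most $\lambda$.

On a constant function, the first $q/2$ powers of this compression agree with the powers of $Z$. Hence
$$\mathbb E\,\mathrm{Tr}Z^q=\sum_{j=1}^m\mathbb E\|Z^{q/2}e_j\|^2\le m\lambda^q.$$
The polynomial $\mathrm{Tr}Z^q$ has degree at most $2q$, so its mean is the same under $2q$-wise independence. Markov's inequality bounds the failure probability by $m(1+\tau/5)^{-q}\le me^{-q\tau/10}\le me^{-p}$. ∎

*Proof of Proposition 7.* By (1), $\vartheta\le1$. Apply Lemma 8 with $p'=p$, both to $U$ and to its first column. Fix $D$ and $R$ for which both conclusions hold.

Let $V=EU$, and let $b$ be the maximum of $\|V_T\|$ over all windows. Since $k\le r+d$, condition (1) gives
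$$\zeta\le\tau^2p^{-3/2},\qquad b=O(\tau^2p^{-3/2}),\qquad q=O(p/\tau).\tag{12}$$
With $B_i$ as in (3), multiplication by $M=M(V)$ equals $M_++M_-$, where
$$M_+=\sum_iB_ia_i^*,\qquad M_-=\sum_iB_ia_i.$$
Below, $f$ is a unit function of degree at most $q$.

*Step 1: $M_+$ is almost an isometry.* We have $\sum_iB_i^{\mathsf T}B_i=I_r\otimes V^{\mathsf T}V$, which is within $O(\tau)$ of the identity. Write $x_j=(x_{j,s})_{s\in S}$ with $x_{j,s}\in\mathbb R^k$. Then
$$\sum_{i,j}\langle B_ix_j,B_jx_i\rangle=\sum_{i+s=j+s'}\langle v_i,x_{j,s}\rangle\langle v_j,x_{i,s'}\rangle,$$
where $s,s'$ range over $S$. Use $|xy|\le(x^2+y^2)/2$ and the symmetry $(i,s)\leftrightarrow(j,s')$. The absolute value is at most
$$\sum_{j,s}\ \sum_{i\in j-s+S}\langle v_i,x_{j,s}\rangle^2\le b^2\sum_j\|x_j\|^2.$$
So (11) holds with $\kappa=b^2$. Lemma 14 and (12) give
$$\big|\|M_+f\|-1\big|=O(\tau).\tag{13}$$

*Step 2: the norm of $M_-$.* We apply Lemma 14 to the transposes $B_i^{\mathsf T}$. The matrix $\sum_iB_iB_i^{\mathsf T}$ is diagonal, with entries $\|V_{x-S}\|_F^2\le(\sqrt\vartheta+O(\tau))^2$. For $y_j\in\mathbb R^N$,
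$$\sum_{i,j}\langle B_i^{\mathsf T}y_j,B_j^{\mathsf T}y_i\rangle=\sum_{i,j,s}\langle v_i,v_j\rangle\,y_j(i+s)\,y_i(j+s).$$
By the same inequality and the symmetry $i\leftrightarrow j$, the absolute value is at most
$$\sum_{j,x}y_j(x)^2\sum_{s\in S}|\langle v_{x-s},v_j\rangle|.$$
The inner sum is at most $\sqrt r\,\|V_{x-S}v_j\|\le\sqrt r\,b\|v_j\|\le eb\sqrt{p\vartheta}$. Thus (11) holds with $\kappa=eb\sqrt{p\vartheta}$, and (12) gives $q\kappa=O(\tau\sqrt\vartheta)$.

Lemma 14 now bounds $M_-^*=\sum_iB_i^{\mathsf T}a_i^*$ by $\sqrt\vartheta+O(\tau)$ on functions of degree at most $q$. The function $M_-f$ has degree at most $q$, so duality gives
$$\|M_-f\|\le\sqrt\vartheta+O(\tau).$$

The matrices $B_iJ$ are the matrices (3) for the first column of $V$. The same argument therefore bounds $M_-J$ by $\sqrt{r/N}+O(\tau)=O(\tau)$ on these functions. Write $f_1=JJ^{\mathsf T}f$ and $f_2=f-f_1$. We conclude that
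$$\|M_-f\|\le\sqrt\vartheta\,\|f_2\|+O(\tau).\tag{14}$$

*Step 3: combining the two parts.* By (13) and (14),
$$1-\sqrt\vartheta\,\|f_2\|-O(\tau)\le\|Mf\|\le1+\sqrt\vartheta+O(\tau).$$
Since $\|f_1\|^2+\|f_2\|^2=1$, Cauchy-Schwarz gives $\sqrt{1-\vartheta}\,\|f_1\|+\sqrt\vartheta\,\|f_2\|\le1$. Hence $1-\sqrt\vartheta\|f_2\|$ is at least both $1-\sqrt\vartheta$ and $\sqrt{1-\vartheta}\,\|f_1\|$. Squaring,
$$\max\big\{(1-\sqrt\vartheta)^2,\ (1-\vartheta)\langle f,JJ^{\mathsf T}f\rangle\big\}-O(\tau)\le\langle f,Gf\rangle\le(1+\sqrt\vartheta)^2+O(\tau).$$

Apply Lemma 15 to $G$ and to $G-(1-\vartheta)JJ^{\mathsf T}$. Both have size $rk\le N$, and for large $C_0$ both intervals have length at most $10$. This gives (5) and (6). The total failure probability is at most $(12nN+2N)e^{-p}\le\beta/2$. ∎
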